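# A Counting Proof of Reward Scaling for Symmetry-Aware GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) that builds graphs samples from the wrong distribution if it ignores their symmetries. Kim, Lee and Oh (2025) proved that the bias disappears when each reward is multiplied by the number of automorphisms of the generated graph, and divided by those of its fragments if fragments are used. Their proof passes to a process on isomorphism classes and compares stabilizers for each type of action. We replace this analysis by one double count of whole trajectories, from which unbiased sampling follows in one line. The same count gives their per-transition formula and their likelihood estimator. It covers node-by-node and fragment-based generation together, and needs no orbit–stabilizer theorem, quotient Markov chain or earlier GFlowNet theorem.

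## 1. Introduction

GFlowNets learn to build an object step by step so that its probability is proportional to a reward (Bengio et al., 2021). When the object is a graph, the sampler works with named nodes, while the reward depends only on the isomorphism class.

This mismatch causes a bias, because different actions can produce isomorphic graphs (Ma et al., 2024). The main result of Kim et al. (2025) is that, in node-by-node generation, training with $|\mathrm{Aut}(G)|R(G)$ in place of $R(G)$ removes the bias exactly. They prove this for trajectory balance (their Corollary 5.1) and detailed balance (Theorem 5.2), and extend it to fragments (Theorem 5.3). All three rest on a correction for single transitions (Theorem 4.6).

The factor is easier to see on a whole trajectory. Take a graph $H$ apart node by node, read the steps in reverse, and rename the nodes $1,2,\dots$ as they arrive. The result is a trajectory of the sampler. Every sampler trajectory that ends in a copy of $H$ arises once for each isomorphism from $H$ to that copy, hence $|\mathrm{Aut}(H)|$ times. Table 1 shows an example.

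| Arrival order in $H$ | Sampler trajectory after renaming |
|---|---|
| $(1,2,3)$ or $(3,2,1)$ | create 1, attach 2 to 1, attach 3 to 2 |
| $(2,1,3)$ or $(2,3,1)$ | create 1, attach 2 to 1, attach 3 to 1 |

*Table 1. The path $H$ with edges $12$ and $23$ has two automorphisms. Its four backward trajectories map two-to-one onto the forward ones.*

We turn this observation into a complete proof. The contributions are:

- One counting lemma for trajectories, valid for every action that adds at most one node and for the addition of fragments (Lemma 4.1).
- A one-line deduction of unbiased sampling (Theorem 5.1). It allows any initial graph and assumes equivariance only of the backward policy.
- Derivations of the per-transition correction and the likelihood estimator, by changing the weight in the same lemma.

## 2. Related Work

**Counting construction orders.** Special cases of our count are known. Chen et al. (2021) use the fact that $|\mathrm{Aut}(G)|$ node orderings give each adjacency matrix of $G$, and our proof adapts that idea. For rooted trees, Hoffman (2003, Propositions 2.1, 2.5 and 2.6) relates the numbers of growing and pruning sequences through symmetry groups, starting from a one-step stabilizer argument. His Proposition 4.3 contains the analogue of the fragment factor. Van Iersel et al. (2026) derive an automorphism correction for Metropolis–Hastings sampling by way of quotient Markov chains.

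**GFlowNets.** Trajectory balance is due to Whitammer et al. (2022), and detailed balance for GFlowNets to Bengio et al. (2023). We borrow two standard devices from this literature: multiplying detailed balance along a trajectory, and summing against the normalized backward policy. Zhang et al. (2022) use the second to estimate likelihoods.

The closest work is Kim et al. (2025), to whom the correction formulas and the corrected estimator are due. Theirs is the only earlier proof of these results that we know, although we have not examined the later framework of Kim et al. (2026). Appendix I of the 2025 paper interprets equivalent actions as node orderings, but its proofs do not use that view. Our contribution is the weighted form of the count and the short proof it gives. Appendix A compares the two arguments.

## 3. Preliminaries

### 3.1. Graph Theory

A graph $G$ has a finite set $V(G)$ of nodes, whose *names* are positive integers. Its edges may be directed or undirected. Nodes, edges and the graph itself may carry attributes.

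A *renaming* is an injective map $\pi$ from a set of names to the positive integers. If its domain contains $V(G)$, then $\pi(G)$ is the renamed graph, with edges and attributes carried along. An *isomorphism* from $G$ to $H$ is a renaming of $V(G)$ with $\pi(G)=H$. We write $[G]$ for the isomorphism class of $G$, and $\mathrm{Aut}(G)$ for the set of isomorphisms from $G$ to itself.

Composing with one fixed isomorphism gives the only fact about symmetry that we need:

$$
[G]=[H]\quad\Longrightarrow\quad \#\{\text{isomorphisms } G\to H\}=|\mathrm{Aut}(G)|=|\mathrm{Aut}(H)|. \tag{1}
$$

### 3.2. Generative Flow Networks

A GFlowNet moves through a finite directed acyclic graph (DAG) of states with a single source. The sinks are the *terminal* states, and each terminal state $x$ has a reward $R(x)>0$. A forward policy $p$ chooses the next step, and a backward policy $q$ chooses the previous one. The goal is to make the probability $\bar p(x)$ of ending at $x$ proportional to $R(x)$.

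For a trajectory $\tau$, let $p(\tau)$ and $q(\tau)$ be the products of the forward and backward probabilities along it.

**Trajectory Balance (TB).** This condition requires a constant $Z$ with $Zp(\tau)=R(x)q(\tau)$ whenever $\tau$ leads from the source to a terminal state $x$. The TB loss is the squared logarithm of the ratio of the two sides.

**Detailed Balance (DB).** This condition requires a function $F$, equal to $R$ on terminal states, with $F(s)p(s'|s)=F(s')q(s|s')$ at every step.

## 4. The Equivalent Action Problem

This section fixes the model and states the counting lemma. All proofs are in Appendix C.

### 4.1. Problem Definition

Let $\mathcal G$ be a set of graphs, $\mathcal E\subseteq\mathcal G\times\mathcal G$ a set of *transitions*, and $G_0\in\mathcal G$ the initial graph. Fix a vocabulary of pairwise non-isomorphic graphs, called *fragments*. It is empty in *node-by-node* generation. We assume the following.

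- **(A1)** Each transition $(G,G')$ has $V(G)\subseteq V(G')$. Either it adds at most one node, or $G'$ is the disjoint union of $G$ and a copy of a fragment.
- **(A2)** $\mathcal G$ and $\mathcal E$ are closed under renaming.
- **(A3)** The classes $[G]$, with the arrows induced by $\mathcal E$, form a finite DAG whose only source is $[G_0]$.

The classes are the states, and $R(G)$ means $R([G])$. Appendix B checks that this setting includes that of Kim et al. (2025).

**Actions.** A forward action does not choose names. When it adds $k$ nodes, they receive the $k$ smallest unused names, and a fragment is copied onto these names by the increasing bijection. Call a transition *standard* if it follows this naming rule.

The *forward actions* at $G$ are the standard transitions out of $G$. The *backward actions* at $G'$ are all the transitions into $G'$, since a removable node can be removed whatever its name. The policies $p(\cdot|G)$ and $q(\cdot|G')$ are probability distributions on these two sets.

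A policy is *equivariant* if it gives equal probabilities to actions that are renamings of each other. Every transition is a renaming of a standard one, so an equivariant $p$ assigns a value to every transition.

**Trajectories.** A trajectory is a sequence of graphs joined by transitions. It is standard if all its transitions are. By (A1), a renaming of its last graph renames the whole trajectory. Define

$$
\begin{aligned}
\mathcal T_F(G,H)&=\{\text{standard trajectories that start at } G \text{ and end in } [H]\},\\
\mathcal T_B(G,H)&=\{\text{all trajectories that start in } [G] \text{ and end at } H\}.
\end{aligned}
$$

Both sets are finite, since they involve finitely many classes and finitely many names. A *run* is a standard trajectory from $G_0$ to a terminal graph. For terminal $H$ we have

$$
\bar p([H])=\sum_{\tau\in\mathcal T_F(G_0,H)}p(\tau),
\qquad\qquad
\sum_{\sigma\in\mathcal T_B(G_0,H)}q(\sigma)=1. \tag{2}
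$$

The first equation is the definition of $\bar p$. The second holds because, by (A2) and (A3), a backward walk from $H$ must stop, and it stops exactly when it reaches $[G_0]$.

The two sums in (2) range over different sets. This is the equivalent action problem.

### 4.2. Properties of Trajectories

If a trajectory $\tau$ adds the fragments $C_1,\dots,C_k$, put

$$
c(\tau)=\prod_{i=1}^k|\mathrm{Aut}(C_i)|.
$$

Thus $c=1$ in node-by-node generation. Call a real function on trajectories *invariant* if renaming does not change its value. The function $c$ is invariant.

**Lemma 4.1 (Trajectory counting).** *For all $G,H\in\mathcal G$ and every invariant $w$,*

$$
|\mathrm{Aut}(H)|\sum_{\tau\in\mathcal T_F(G,H)}w(\tau)
=|\mathrm{Aut}(G)|\sum_{\sigma\in\mathcal T_B(G,H)}c(\sigma)\,w(\sigma).
$$

Both sides count, with weights, the ways of renaming a backward trajectory into a forward one.

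Trajectories of length one give the per-transition formula. Let $(G,G')$ be a transition from the state $s$ to the state $s'$, and let $a$ be the class of all its renamings. Write $p(a|s)$ for the total probability of the forward actions at $G$ that lie in $a$. Define $q(a|s')$ likewise from the backward actions at $G'$. These are the state-action probabilities of Kim et al. (Appendix B).

**Theorem 4.2 (Automorphism correction).** *If $p$ and $q$ are equivariant and $q(G|G')>0$, then*

$$
\frac{p(a|s)}{q(a|s')}
=c(G,G')\,\frac{|\mathrm{Aut}(G)|}{|\mathrm{Aut}(G')|}\cdot\frac{p(G'|G)}{q(G|G')}.
$$

This is their Theorem 4.6 together with its fragment version. Our proof of unbiased sampling does not need it.

## 5. Symmetry-Aware GFlowNets

For a run $\tau=(G_0,\dots,G_n)$, define the *scaled reward*

$$
\tilde R(\tau)=\frac{|\mathrm{Aut}(G_n)|\,R(G_n)}{c(\tau)}.
$$

**Theorem 5.1 (Reward scaling).** *Let $q$ be equivariant, and suppose that a constant $Z$ satisfies*

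$$
Z\,p(\tau)=\tilde R(\tau)\,q(\tau)\qquad\text{for every run }\tau. \tag{3}
$$

*Then $Z\,\bar p(x)=|\mathrm{Aut}(G_0)|\,R(x)$ for every terminal state $x$. In particular, $\bar p$ is proportional to $R$.*

The proof sums (3) and applies Lemma 4.1 with $w=q/c$.

**Implication.** In node-by-node generation the right reward is $|\mathrm{Aut}(G)|R(G)$. Applying the theorem to $R/|\mathrm{Aut}|$ shows that, without scaling, TB yields $\bar p\propto R/|\mathrm{Aut}|$. With fragments the right reward is $|\mathrm{Aut}(G)|R(G)/\prod_i|\mathrm{Aut}(C_i)|$, which is Theorem 5.3 of Kim et al.

Their Corollary 5.1 also identifies the loss when it is not zero.

**Corollary 5.2 (TB correction).** *Let $p$ and $q$ be equivariant, and let $|\mathrm{Aut}(G_0)|=1$. If a run $\tau$ has states $s_t$, transition classes $a_t$ and $q(\tau)>0$, then*

$$
\frac{Z\prod_{t=0}^{n-1}p(a_t|s_t)}{R(s_n)\prod_{t=0}^{n-1}q(a_t|s_{t+1})}
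=\frac{Z\,p(\tau)}{\tilde R(\tau)\,q(\tau)}.
$$

*Hence the TB loss formed from state-action probabilities equals the graph-level TB loss with the scaled reward.*

The next statement contains their Theorem 5.2 as the case $c=1$.

**Corollary 5.3 (DB correction).** *Let $q$ be equivariant. Suppose that a function $\tilde F$ on graphs satisfies*

$$
\tilde F(G)\,p(G'|G)=\tilde F(G')\,q(G|G')
$$

*for every standard transition, and that $\tilde F(G_n)=\tilde R(\tau)$ for every run $\tau=(G_0,\dots,G_n)$. Then $\bar p$ is proportional to $R$.*

**Estimating model likelihood.** Let $p$ be equivariant and $q$ positive, with no balance condition assumed. For terminal $H$, Lemma 4.1 with $w=p$ reads

$$
\bar p([H])=\frac{|\mathrm{Aut}(G_0)|}{|\mathrm{Aut}(H)|}\;
\mathbb E\!\left[\frac{c(\sigma)\,p(\sigma)}{q(\sigma)}\right],
$$

where $\sigma$ is drawn by following $q$ backward from $H$. When $c=1$ and $|\mathrm{Aut}(G_0)|=1$, this is the identity behind the unbiased estimator of Kim et al.

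## 6. Illustrative Examples

**Fragments.** Start from the empty graph, add two triangles, and join them by an edge. The resulting graph has 8 automorphisms. There are 9 forward trajectories, one for each joining edge. There are 2 backward trajectories, one for each order of removing the triangles, and both have $c=6^2$. Lemma 4.1 with $w=1$ reads $8\cdot 9=2\cdot 36$.

**A symmetric initial graph.** Kim et al. train a model that adds edges to six isolated nodes, with unscaled reward 1 on each connected graph. Theorem 5.1 with $R=1/|\mathrm{Aut}|$ gives $Z=\sum_x 6!/|\mathrm{Aut}(x)|$. This is the number of connected graphs on six named nodes, which is 26,704 (Harary and Palmer, 1973). The trained value they report is 26,706.

## 7. Discussion and Conclusion

Reward scaling works because forward trajectories name nodes in order of arrival, while backward trajectories keep the names of the final graph. The scaling factor accounts for the renamings between the two conventions.

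Kim et al. caution that their guarantees depend on a particular list of actions. The count shows that (A1)–(A3) suffice. For example, one action may add a node with several edges, rewire other edges and change attributes, and no further argument is needed. Transitions that delete nodes in the forward direction lie outside both treatments.

## A. Additional Comparison to Prior Work

The table lists the steps by which Kim et al. (2025) reach unbiased sampling, with their numbering on the left.

| Step in Kim et al. | In the proof of Theorem 5.1 |
|---|---|
| The graph policy induces a policy on classes (Equation 1, Appendix F.1) | Not needed |
| Orbit equivalence implies transition equivalence, in five cases (Theorem 4.3) | Not needed |
| Balance over orbits implies balance over states (Theorem 4.4) | Not needed |
| Stabilizer comparisons for edges, nodes, attributes and fragments (Lemma 4.5, Appendices F.4 and H) | Replaced by Lemma 4.1 |
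| Per-transition ratio (Theorem 4.6), then telescoping | Not needed |
| Correctness of TB, quoted from earlier work | Replaced by Equation (2) |

## B. Definitions of Graph Actions

Among the forward actions of Kim et al., `AddNode` adds one node and `AddFragment` adds a disjoint copy of a fragment. `AddEdge`, `Stop` and the three attribute-setting actions add no node. Their removal actions are the reverses of the additions, and attachment points count as node attributes. So (A1) holds. Assumption (A2) is their requirement that isomorphic graphs have matching successors, and (A3) is their DAG assumption.

The rest of this appendix matches Theorem 4.2 with their terminology. It plays no part in Theorem 5.1.

They identify each transition with a triple $(G,t,u)$. Here $t$ is the type, including any attribute value or fragment, and $u$ is the target. Two triples are *orbit-equivalent* if their types agree and an isomorphism between their graphs matches their targets.

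Such an isomorphism, extended by matching the new nodes in increasing order, renames one transition into the other, because both make the same edit at corresponding places. Conversely, the type and target can be read from the difference between $G$ and $G'$. A renaming of transitions therefore preserves the type and matches the targets.

Their orbit-equivalence classes are thus our classes $a$. In particular, the backward actions at $G'$ that lie in $a$ are the pairs $(\pi(G),G')$ with $\pi\in\mathrm{Aut}(G')$, and these form their backward orbit.

## C. Proofs

### C.1. Proof of Lemma 4.1

Consider the pairs $(\sigma,\pi)$ in which $\sigma\in\mathcal T_B(G,H)$ and $\pi$ is a renaming of $V(H)$ such that $\tau=\pi(\sigma)$ lies in $\mathcal T_F(G,H)$. Give each pair the weight $w(\sigma)=w(\tau)$. We add up the weights in two ways.

*Fix $\tau$.* The map $\pi$ can be any isomorphism from $H$ to the last graph of $\tau$. It determines $\sigma=\pi^{-1}(\tau)$, which lies in $\mathcal T_B(G,H)$ by (A2). By (1) there are $|\mathrm{Aut}(H)|$ pairs, so the total weight is the left side of the lemma.

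*Fix $\sigma=(H_0,\dots,H_n)$.* By (A2), $\pi(\sigma)$ is always a trajectory ending in $[H]$. It must also start at $G$ and be standard. Choose $\pi$ on the nodes in their order of arrival.

- On $V(H_0)$, it can be any isomorphism onto $G$. This gives $|\mathrm{Aut}(G)|$ choices.
- A node that arrives alone must receive the smallest unused name. This gives one choice.
- An arriving copy of a fragment $C$ can be sent by any isomorphism onto the copy of $C$ that the naming rule prescribes. This gives $|\mathrm{Aut}(C)|$ choices.

There are $|\mathrm{Aut}(G)|\,c(\sigma)$ pairs, so the total weight is also the right side. ∎

### C.2. Proof of Theorem 4.2

Let $N_F$ and $N_B$ be the numbers of forward actions at $G$ and backward actions at $G'$ that lie in $a$. Lemma 4.1, with $H=G'$ and $w$ the indicator of $a$, gives

$$
|\mathrm{Aut}(G')|\,N_F=|\mathrm{Aut}(G)|\,c(G,G')\,N_B .
$$

The lemma applies to any representatives of $s$ and $s'$, so neither count depends on the representative. By equivariance, $p(a|s)=N_F\,p(G'|G)$ and $q(a|s')=N_B\,q(G|G')$. Since $N_B\ge1$, we may divide the first by the second. ∎

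### C.3. Proof of Theorem 5.1

Fix $H\in x$. Sum (3) over $\mathcal T_F(G_0,H)$, apply Lemma 4.1 to the invariant function $w=q/c$, and use (2):

$$
Z\,\bar p(x)
=R(x)\,|\mathrm{Aut}(H)|\!\sum_{\tau\in\mathcal T_F(G_0,H)}\!\frac{q(\tau)}{c(\tau)}
=R(x)\,|\mathrm{Aut}(G_0)|\!\sum_{\sigma\in\mathcal T_B(G_0,H)}\!q(\sigma)
=R(x)\,|\mathrm{Aut}(G_0)| .
$$

The right side is positive, so $Z>0$ and $\bar p\propto R$. ∎

### C.4. Proof of Corollary 5.2

Multiply the identity of Theorem 4.2 over the transitions of $\tau$. The fragment factors multiply to $c(\tau)$, and the automorphism ratios multiply to $1/|\mathrm{Aut}(G_n)|$. Their product is $R(G_n)/\tilde R(\tau)$, which gives the claim. ∎

### C.5. Proof of Corollary 5.3

Applying the DB equation to the transitions of a run one after another gives

$$
\tilde F(G_0)\,p(\tau)=\tilde F(G_n)\,q(\tau)=\tilde R(\tau)\,q(\tau).
$$

This is (3) with $Z=\tilde F(G_0)$, so Theorem 5.1 applies. ∎
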